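# Locally bounded infinite assignment problems and related games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assignment problems with real values in which both sets of agents have arbitrary cardinality. The only assumption is that each row and each column of the value matrix is bounded above. Since the total value may be infinite, the duality gap is measured by the total violation of complementary slackness. We prove that there are a dual feasible vector and a partition of the agents into countable coalitions such that, in each coalition, a suitable assignment makes this gap arbitrarily small. With countably many agents no partition is needed. Each side of the market has a best vector of this kind. The result contains both the duality theorem for semi-infinite bounded assignment problems and Aharoni's König theorem for infinite bipartite graphs.

**Key words:** Infinite programs, assignment games, complementary slackness, core, infinite matchings

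## 1 Introduction

The core of a finite assignment game consists of the optimal solutions of the dual assignment program, and it contains a best element for each side of the market (Shapley and Shubik [17]). Llorca, Tijs and Timmer [14] considered finitely many agents on one side and countably many on the other, with bounded values. They showed that there is no duality gap and that the dual optimum is attained, so that the core is nonempty. Llorca, Sánchez-Soriano, Tijs and Timmer [13] obtained core elements when both sides are countable and the total value is finite. For an infinite total value they proposed the utopia payoff, which gives every agent the supremum of his values. In that case, however, equality of the primal and dual values only says that ∞ = ∞. It does not say that any assignment can pay for the payoffs.

Infinite matching theory avoids this difficulty by asking for complementary slackness. For matrices of zeros and ones, König's duality theorem was proved in this form by Podewski and Steffens [16] in the countable case and by Aharoni [1] in general, building on work of Aharoni, Nash-Williams and Shelah [4]. Aharoni, Berger, Georgakopoulos and Sprüssel [3] showed that every graph with finitely many different weights, all rational, has a matching that no finite change improves. For real values, Akian, Gaubert and Kolokoltsov [5] study optimal bijections of a countable set under a decay condition on the matrix. Gonczarowski, Kominers and Shorrer [9] obtain equilibria by compactness in infinite trading networks where each agent has finitely many possible trades.

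Here we allow arbitrary cardinalities, real values, infinitely many possible partners per agent and an infinite total value, all at once. We assume only that the values of each single agent are bounded above. Exact complementary slackness may then be impossible. We prove that one dual feasible vector nevertheless satisfies it up to an arbitrarily small *total* error on each member of a partition into countable coalitions. To our knowledge this is new even for countable bounded matrices. Examples show that the coalitions cannot be taken finite, that the partition is needed in uncountable problems, and that a single unbounded row can destroy the conclusion.

The proof does not use Aharoni's theorem, but it borrows several ideas from that theory. The notions of wave and hindrance are modelled on those of Aharoni and Berger [2]. Matching one agent at a time while keeping the rest unhindered goes back to [16], and the use of stationary sets to [4]. What we add is a version of these tools for real payoffs, in which infinitely many errors remain summable.

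Section 2 contains the definitions. Section 3 studies payoff vectors that have no gap on one side of the market. In section 4 we prove the main result, theorem 4.6. Section 5 treats the core, integer values and the limits of the theorem, and section 6 contains some final remarks.

## 2 Infinite assignment problems

An *assignment problem* is a triple $(M,W,A)$, where $M$ and $W$ are disjoint sets and $A=[a_{ij}]_{i\in M,j\in W}$ is a real matrix. We put $N=M\cup W$ and call its subsets coalitions. The letters $i$ and $j$ always denote agents in $M$ and $W$, respectively. Countable sets may be finite, $x^+=\max\{x,0\}$, and an empty supremum of nonnegative numbers is $0$. The problem is *locally bounded* if all the row and column bounds

$$r_i=\sup_{j\in W}a_{ij}^+,\qquad r_j=\sup_{i\in M}a_{ij}^+$$

are finite.

An *assignment in* a coalition $S$ is a set $\pi$ of disjoint pairs $ij$ of agents in $S$. The other agents of $S$ are *single*. The worth $w(S)\in[0,\infty]$ is the supremum of $\sum_{ij\in\pi}a_{ij}$ over the finite assignments in $S$.

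A vector $p\in\mathbb R_+^S$ is *feasible on* $S$ if $p_i+p_j\ge a_{ij}$ for all $i,j\in S$. We write $p(S)=\sum_{k\in S}p_k$, and $p=(u,v)$ when we want to separate the coordinates in $M$ from those in $W$. The dual problem $D$ is to minimize $p(N)$ over the vectors feasible on $N$. Feasibility on $N$ is equivalent to $p(S)\ge w(S)$ for all $S$. So the core of the game $(N,w)$ consists of the feasible vectors with $p(N)=w(N)$. Our starting point is theorem 3.8 of [14].

**Theorem 2.1 (Llorca, Tijs and Timmer).** *If $M$ is finite, $W$ is countably infinite and $A$ is nonnegative and bounded, then $D$ has an optimal solution and its value is $w(N)$.*

Let $p$ be feasible on $S$ and let $\pi$ be an assignment in $S$. Their *gap* is

$$g(\pi,p)=\sum_{ij\in\pi}(p_i+p_j-a_{ij})+\sum_{k\in S\text{ single}}p_k .$$

All terms are nonnegative. Let $\gamma(p,S)$ be the infimum of the gap over the assignments in $S$. If $p(S)<\infty$, then $\gamma(p,S)=p(S)-w(S)$, the usual duality gap. But $\gamma$ also makes sense when both values are infinite.

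**Definition 2.2.** *A vector $p$ is* tight *on a coalition $U$ if it is feasible on $U$ and $U$ has a partition into countable sets $S$ with $\gamma(p,S)=0$.*

Feasibility is required for all pairs in $U$, including pairs from different parts. For countable $U$, a feasible vector is tight if and only if $\gamma(p,U)=0$, since we can allow an error $\varepsilon2^{-n}$ in the $n$th part.

The finite approximations used in [14] need not lead to tight vectors.

**Example 2.3.** Let $M=\{0,1,2,\dots\}$ and $W=\{1',2',\dots\}$. Let $a_{0n'}=a_{nn'}=1$ for $n\ge1$, and let all other values be $0$. The vector that is $1$ on $M$ and $0$ on $W$ is dual optimal for every subproblem on $\{0,\dots,n\}\cup\{1',\dots,(n+1)'\}$. It also belongs to the core. Yet its gap with every assignment is at least $1$. The vector that is $0$ on $M$ and $1$ on $W$ is tight.

## 3 Waves and release costs

In this section and the next, all problems are locally bounded.

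The *cost* $c_k(\pi,p)$ of an agent $k$ is $p_i+p_j-a_{ij}$ if $k$ belongs to the pair $ij\in\pi$, and $p_k$ if $k$ is single. For an assignment $\pi$ in $S$, the *$W$-gap* is

$$g_W(\pi,p)=\sum_{j\in S\cap W}c_j(\pi,p).$$

Thus single agents of $M$ are not charged. Replacing $g$ by $g_W$ in section 2 defines $\gamma_W$ and *$W$-tight* vectors. We define $g_M$, $\gamma_M$ and *$M$-tight* vectors symmetrically.

A vector $p$ that is $W$-tight on $U$ is called a *wave* on $U$, and a partition witnessing this is a *partition for* $p$. The *trivial wave* $\bar p$, given by $\bar p_i=r_i$ and $\bar p_j=0$, is a wave on every coalition. Every wave satisfies $p_j\le r_j$, because $c_j(\pi,p)\ge p_j-r_j$.

We use the following facts repeatedly, for all three kinds of tightness.

**(P1)** On a countable union of parts of a partition for $p$ we have $\gamma_W=0$. Hence every coarsening into countable sets is again a partition for $p$. Moreover, $p$ is a wave on every union of parts. A vector that is feasible on $U$ and is a wave on each set of some partition of $U$ is a wave on $U$.

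**(P2)** Countably many partitions of $U$ into countable sets have a common coarsening into countable sets, namely the classes of the equivalence relation they generate.

Write $(u,v)\preceq(u',v')$ if $u\ge u'$ and $v\le v'$. The *join* of a family of vectors is its coordinatewise infimum on $M$ and supremum on $W$. A join of feasible vectors is feasible if its coordinates are finite.

**Lemma 3.1.** *Let $p\preceq q$ be feasible on a countable coalition $S$, let $\pi$ and $\tau$ be assignments in $S$, and let $F\subset S\cap W$. There is an assignment $\sigma\subset\pi\cup\tau$ that treats each agent of $F$ as $\pi$ does and satisfies*

$$g_W(\sigma,q)\le g_W(\pi,p)+\sum_{j\in F}(q_j-p_j)+\sum_{j\in (S\cap W)\setminus F}c_j(\tau,q).$$

*Proof.* Let $\tau'$ consist of the pairs of $\tau$ that avoid $F$, and consider the multigraph formed by $\pi$ and $\tau'$. The component of an agent $j_0\in F$ is a finite or one-way infinite path $j_0,i_0,j_1,i_1,\dots$ with $i_nj_n\in\pi$ and $i_nj_{n+1}\in\tau'$. It contains no other agent of $F$. Let $\sigma$ equal $\pi$ on these components and $\tau'$ elsewhere.

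Put $d_k=|q_k-p_k|$, and read $d_{i_n}=0$ if the path ends at $j_n$. Along a path,

$$c_{j_n}(\pi,q)=c_{j_n}(\pi,p)+d_{j_n}-d_{i_n},\qquad d_{j_{n+1}}-d_{i_n}\le c_{j_{n+1}}(\tau,q),$$

where the inequality follows from the feasibility of $p$. So every initial segment satisfies

$$\sum_{n=0}^m c_{j_n}(\sigma,q)\le\sum_{n=0}^m c_{j_n}(\pi,p)+d_{j_0}+\sum_{n=1}^m c_{j_n}(\tau,q).$$

Outside the paths, $c_j(\sigma,q)=c_j(\tau,q)$. Summing gives the result. □

**Lemma 3.2.** *Let $p^1,p^2,\dots$ be feasible on a countable coalition $S$, and suppose that their join $q$ has finite coordinates. Then $\gamma_W(q,S)\le\sum_n\gamma_W(p^n,S)$.*

*Proof.* Take any assignments $\pi^n$ in $S$ and any numbers $\varepsilon_j>0$, $j\in S\cap W$. Let $q^n$ be the join of $p^1,\dots,p^n$, and put

$$Z_n=\{j: q_j-q^n_j\le\varepsilon_j\},\qquad F_n=Z_n\cup\{j:q_j^{n+1}=q^n_j\}.$$

Start with $\sigma^1=\pi^1$, and obtain $\sigma^{n+1}$ by applying lemma 3.1 to $q^n\preceq q^{n+1}$, $\sigma^n$, $\pi^{n+1}$ and $F_n$. For $j\notin F_n$ we have $q_j^{n+1}=p_j^{n+1}$, so $c_j(\pi^{n+1},q^{n+1})\le c_j(\pi^{n+1},p^{n+1})$. Therefore

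$$g_W(\sigma^{n+1},q^{n+1})\le g_W(\sigma^n,q^n)+g_W(\pi^{n+1},p^{n+1})+\sum_{j\in Z_n}(q_j^{n+1}-q_j^n).$$

Over all $n$, agent $j$ contributes at most $\varepsilon_j$ to the last sums.

The sets $Z_n$ increase to $S\cap W$, and the treatment of $j$ no longer changes once $j\in Z_n$. Hence the $\sigma^n$ have a limit assignment $\sigma$, with $c_j(\sigma,q)=\lim_n c_j(\sigma^n,q^n)$. Fatou's lemma gives

$$g_W(\sigma,q)\le\sum_n g_W(\pi^n,p^n)+\sum_j\varepsilon_j .$$

Now take the infimum over the $\pi^n$ and the $\varepsilon_j$. □

**Proposition 3.3.** *The join of any nonempty family of waves on a coalition $U$ is a wave on $U$. In particular, there is a $\preceq$-greatest wave on $U$.*

*Proof.* The join $q$ is finite and feasible. We use induction on the cardinality $\mu$ of the family, for all coalitions simultaneously. The countable case follows from (P1), (P2) and lemma 3.2.

Let $\mu$ be uncountable. Passing to the joins of initial segments, we may assume that the family is an increasing chain $(p^\theta)_{\theta<\mu}$. If $\mu$ is singular, the induction hypothesis applies to a cofinal subchain. So let $\mu$ be regular. Then each coordinate of $p^\theta$ is eventually constant. Fix a partition $\mathcal P_\theta$ for each $p^\theta$. Treating separately the classes of the equivalence relation generated by these partitions, we may assume $|U|\le\mu$.

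For $0<\alpha<\mu$, let $q^\alpha$ be the join of the $p^\theta$ with $\theta<\alpha$. Call $(T,\alpha)$ *good* if $|T|<\mu$, $T$ is a union of parts of $\mathcal P_\theta$ for every $\theta<\alpha$, and $q^\alpha=q$ on $T$. We claim that in this case every $p^\theta$ is a wave on $U\setminus T$.

This is clear for $\theta<\alpha$, so by induction $q^\alpha$ is a wave on $U\setminus T$. Let $\theta\ge\alpha$, so that $p^\theta=q^\alpha$ on $T$. By (P1) and (P2), $U$ splits into countable sets $S$ with

$$\gamma_W(p^\theta,S)=\gamma_W(q^\alpha,S\setminus T)=0.$$

Take assignments $\tau$ in $S$ and $\pi$ in $S\setminus T$. Let $F$ consist of the agents $j\in S\setminus T$ that have a $\tau$-partner $i\in T$. For these agents,

$$p_j^\theta-q^\alpha_j\le p^\theta_j+q_i^\alpha-a_{ij}=c_j(\tau,p^\theta).$$

Lemma 3.1, applied on $S\setminus T$ to $\pi$ and the restriction of $\tau$, gives

$$\gamma_W(p^\theta,S\setminus T)\le g_W(\pi,q^\alpha)+g_W(\tau,p^\theta).$$

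The right-hand side can be made arbitrarily small, which proves the claim.

We now construct increasing good pairs $(T_\xi,\alpha_\xi)$, $\xi<\mu$, starting with $(\emptyset,1)$ and taking unions and suprema at limits. Given $(T_\xi,\alpha_\xi)$, fix partitions $\mathcal Q_\theta$ for the waves $p^\theta$ on $U\setminus T_\xi$, and add to $T_\xi$ the $\xi$th agent of $U$, if there is one. Then repeat the following two operations $\omega$ times: raise the ordinal $\alpha$ until $q^\alpha=q$ on the current set, and add all parts of $\mathcal P_\theta$ and $\mathcal Q_\theta$, $\theta<\alpha$, that meet this set.

Since $\mu$ is regular and uncountable, the result is a good pair $(T_{\xi+1},\alpha_{\xi+1})$. Every $p^\theta$ with $\theta<\alpha_{\xi+1}$ is a wave on $T_{\xi+1}\setminus T_\xi$. By induction so is their join, which equals $q$ there. These differences partition $U$, so $q$ is a wave. □

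Let $p$ be a wave on $U$ and $i\in U\cap M$. The *release cost* $\rho_i(p)$ is the infimum of $g_W(\pi,p)$ over all pairs $(S,\pi)$ such that $S\subset U$ is countable and contains $i$, $p$ is a wave on $U\setminus S$, and $\pi$ is an assignment in $S$ that leaves $i$ single. It is finite, because dissolving one pair has a finite cost. A wave is *free* if all its release costs are zero. Release costs play the role that marginal contributions play in finite markets (Demange [8], Leonard [12]).

**(P3)** Given a partition for $p$, we may compute $\rho_i(p)$ with $S$ fixed as any sufficiently large countable union of its parts.

Indeed, let $(S,\pi)$ be as in the definition. By (P2), there is a countable union of parts $S'\supset S$ with $\gamma_W(p,S'\setminus S)=0$. So $\pi$ extends to $S'$, and to any larger countable union of parts, at an arbitrarily small extra cost. Applying this to a minimizing sequence gives (P3).

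**Lemma 3.4.** *If $p\preceq q$ are waves on $U$, then $q_i+\rho_i(q)\le p_i+\rho_i(p)$ for all $i\in U\cap M$.*

*Proof.* Let $S$ be a sufficiently large countable union of parts of a common partition for $p$ and $q$. Take $\pi$ in $S$ that leaves $i$ single with $g_W(\pi,p)\le\rho_i(p)+\varepsilon$, and $\tau$ in $S$ with $g_W(\tau,q)\le\varepsilon$. Apply lemma 3.1 with $F=\{j\}$ if $ij\in\tau$, and with $F=\emptyset$ if $i$ is single in $\tau$. In the first case, $q_j-p_j\le c_j(\tau,q)+p_i-q_i$. In both cases $\sigma$ leaves $i$ single and $g_W(\sigma,q)\le\rho_i(p)+p_i-q_i+2\varepsilon$. □

The next lemma shows that all agents of $M$ can be paid their release costs at the same time.

**Lemma 3.5.** *Let $p$ be a wave on $U$. Then the vector $p^\circ$ defined by*

$$p_i^\circ=p_i+\rho_i(p),\qquad p_j^\circ=\sup_{i\in U\cap M}(a_{ij}-p_i^\circ)^+$$

*is a free wave on $U$.*

*Proof.* Clearly $p^\circ$ is feasible. Write $\rho_i=\rho_i(p)$ and

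$$\rho_j=p_j-p_j^\circ=\min\Big\{p_j,\ \inf_{i\in U\cap M}(p_i+p_j-a_{ij}+\rho_i)\Big\}.$$

Fix a partition for $p$, a countable union $S$ of its parts, an assignment $\pi$ in $S$ and a finite set $J\subset S\cap W$ of size $n$. Let $I$ consist of the $\pi$-partners of the agents in $J$, possibly together with one agent $i_0\in S\cap M$ who is single in $\pi$. We claim that

$$\sum_{i\in I}\rho_i\le\sum_{j\in J}\rho_j+\sum_{j\in(S\cap W)\setminus J}c_j(\pi,p).\tag{1}$$

Regard a pair $ij$ as an edge of cost $p_i+p_j-a_{ij}$. Represent a single agent $j$ by a *pendant* edge of cost $p_j$ from $j$ to a new vertex of degree one. Fix $\varepsilon>0$ and a sufficiently large countable union of parts $T\supset S$. Extend $\pi$ by an assignment in $T\setminus S$ of $W$-gap at most $\varepsilon$. By (P3) and the formula for $\rho_j$, for each $j\in J$ there are an assignment $\pi_j$ in $T$ and an extra edge $e_j$ at $j$, of total cost at most $\rho_j+\varepsilon$, where $e_j$ is pendant or leads to an agent who is single in $\pi_j$.

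Form a bipartite multigraph from the edges of $\pi$ that avoid $J$, the edges of all the $\pi_j$, and all the $e_j$. Each agent of $T\cap W$ has degree exactly $n+1$. Each agent of $T\cap M$ has degree at most $n+1$, and those in $I$ have degree at most $n$. Join a new vertex $z$ to all agents of $I$ by edges of cost zero. Since $|I|\le n+1$, all degrees are still at most $n+1$.

A bipartite multigraph with degrees at most $n+1$ is the edge-disjoint union of $n+1$ matchings. This is König's edge-colouring theorem [11], which extends to infinite multigraphs by compactness [6]. Each of these matchings covers $T\cap W$, so it describes an assignment in $T$ whose $W$-gap is its cost. The edges $zi$ lie in different matchings. The one containing $zi$ leaves $i$ single, and so costs at least $\rho_i$. This proves (1) up to an error $(n+1)\varepsilon$, and hence (1).

We have $c_j(\pi,p^\circ)=c_j(\pi,p)+\rho_i-\rho_j$ if $ij\in\pi$, and $c_j(\pi,p^\circ)=c_j(\pi,p)-\rho_j$ if $j$ is single. Summing over $J$, using (1) and letting $J$ increase to $S\cap W$, we obtain $g_W(\pi,p^\circ)\le g_W(\pi,p)$. So $p^\circ$ is a wave, with the same partition. If $i_0$ is single in $\pi$, we even obtain

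$$g_W(\pi,p^\circ)\le g_W(\pi,p)-\rho_{i_0}.$$

By (P3), this gives $\rho_{i_0}(p^\circ)=0$. □

For a nonnegative vector $v$, let $A-v$ be the matrix with entries $a_{ij}-v_j$. It is again locally bounded.

**Lemma 3.6.** *Let $p=(u,v)$ be a wave on $U$ for $A$, and let $p'=(u',v')$ be a wave on $U$ for $A-v$.*

(i) *The vector $p''=(\min\{u,u'\},v+v')$ is a wave on $U$ for $A$. It is free if $p$ and $p'$ are free.*

(ii) *If $p=q^\circ$, where $q$ is the greatest wave on $U$ for $A$, and if $p'$ is free, then $u'\ge u$.*

*Proof.* (i) The vector $p''$ is feasible and $p\preceq p''$. Let $\pi$ and $\tau$ be assignments in a countable union of parts of a common partition for $p$ and $p'$. Apply lemma 3.1, with $F$ the set of agents of $W$ who are single in $\tau$. This gives $\sigma\subset\pi\cup\tau$ with

$$g_W(\sigma,p'')\le g_W(\pi,p)+g_W(\tau,p'),$$

where the last term is computed for $A-v$. So $p''$ is a wave. An agent who is single in both $\pi$ and $\tau$ is single in $\sigma$, so the second statement follows from (P3).

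(ii) By (i) and lemma 3.5, $p''$ is a free wave, and therefore $p''\preceq q$. Lemma 3.4 gives $u_i=q_i+\rho_i(q)\le p_i''\le u_i'$. □

## 4 Duality for locally bounded assignment problems

Our aim is to show that the greatest wave on $N$ is also $M$-tight. We do so by removing coalitions step by step, while the remaining agents keep the following property.

**Definition 4.1.** *A coalition $U$ is* unhindered *if $p_i+\rho_i(p)\ge r_i$ for every wave $p$ on $U$ and every $i\in U\cap M$.*

By lemma 3.5, it is equivalent to require $p_i\ge r_i$ for every free wave. Here $r_i$ is the row bound in the whole problem. If $U$ is unhindered, then the subproblem on $U$ has the same row bounds, because its own trivial wave is free. So $U$ is also unhindered as the player set of that subproblem.

**Lemma 4.2.** *Let $U$ be unhindered, $i\in U\cap M$ and $\varepsilon>0$. Then $U\setminus\{i\}$ is unhindered. If $r_i>0$, there are $j\in U\cap W$ and $v\in[0,\varepsilon]^W$ such that $a_{ij}>r_i-\varepsilon$ and $U\setminus\{i,j\}$ is unhindered for $A-v$.*

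*Proof.* A wave $p$ on $U\setminus\{i\}$ extends to a wave on $U$ by

$$p_i=\sup_{j\in U\cap W}(a_{ij}-p_j)^+,$$

with $\{i\}$ as a new part. The release cost of $i$ is zero, and the other release costs do not increase. Hence $U\setminus\{i\}$ is unhindered, and $p_i\ge r_i$.

Let $r_i>0$ and apply this to the greatest wave $q$ on $U\setminus\{i\}$. We find $j\in U\cap W$ with $a_{ij}-q_j>r_i-\varepsilon$. So $a_{ij}>r_i-\varepsilon$ and $q_j<\varepsilon$.

Put $U'=U\setminus\{i,j\}$. Let $h$ be the free wave obtained by lemma 3.5 from the greatest wave on $U'$, and set

$$h_j=\sup_{k\in U'\cap M}(a_{kj}-h_k)^+.$$

The extended vector is a wave on $U\setminus\{i\}$. This is clear if $h_j=0$. Otherwise, choose $k_n\in U'\cap M$ with $h_{k_n}+h_j-a_{k_nj}\to0$. By (P3), there is a countable union of parts $S$ in which any one of the $k_n$ can be left single with an arbitrarily small $W$-gap. Pairing that agent with $j$ shows that $\gamma_W(h,S\cup\{j\})=0$.

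It follows that $h_j\le q_j<\varepsilon$. By leaving $j$ single, we see that all release costs of the extended wave are at most $h_j$. Since $U\setminus\{i\}$ is unhindered,

$$h_k\ge r_k-\varepsilon\quad\text{for all }k\in U'\cap M.\tag{2}$$

The formula in lemma 3.5 now gives $h_l\le\varepsilon$ for all $l\in U'\cap W$.

Let $v=h$ on $U'\cap W$ and $v=\varepsilon$ on the rest of $W$. By (2) and feasibility, the row bound of each $k\in U'\cap M$ in $A-v$ is at most $h_k$. By lemma 3.6(ii), every free wave on $U'$ for $A-v$ gives $k$ at least $h_k$. So $U'$ is unhindered for $A-v$. □

We need some elementary facts about stationary families (see Jech [10, chapter 8]). Let $\mu$ be a regular uncountable cardinal, and let $[N]^{<\mu}$ be the family of coalitions of size less than $\mu$. A *$\mu$-rule* is a map $f$ from the finite subsets of $N$ to $[N]^{<\mu}$. A coalition $T$ is *$f$-closed* if $f(e)\subset T$ for every finite $e\subset T$. A subfamily of $[N]^{<\mu}$ is *stationary* if it has an $f$-closed member for every $\mu$-rule $f$.

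**(S1)** A countable union of nonstationary families is nonstationary. To see this, take the pointwise union of the witnessing rules.

**(S2)** If the families $\Sigma_j$, $j\in W$, are nonstationary and every member of $\Sigma_j$ contains $j$, then their union is nonstationary. Indeed, if $f_j$ is a witness for $\Sigma_j$, then $f(e)=\bigcup\{f_j(e'):j\in e\cap W,\ e'\subset e\}$ is a witness for the union.

**Lemma 4.3.** *If $N$ is unhindered, there is an $\aleph_1$-rule $f$ such that $\gamma_M(\bar p,S)=0$ for every countable $f$-closed coalition $S$.*

*Proof.* Let $u(v)$ be the vector of row bounds of $A-v$. Fix an integer $m\ge1$ and put $\varepsilon_n=2^{-m-n}$. Given distinct agents $i_1,i_2,\dots$ of $M$, remove them one by one using lemma 4.2, with tolerance $\varepsilon_n$ at step $n$. This produces vectors $v^0=0,v^1,\dots$ with $v^{n-1}\le v^n\le v^{n-1}+\varepsilon_n$, such that the coalition remaining after step $n$ is unhindered for $A-v^n$. At step $n$, either $u_{i_n}(v^{n-1})=0$ and $i_n$ stays single, or $i_n$ is removed with a partner $j_n$ satisfying

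$$u_{i_n}(v^{n-1})+v_{j_n}^{n-1}-a_{i_nj_n}<\varepsilon_n .$$

Make the choices at step $n$ depend only on $m$ and $i_1,\dots,i_n$. Let $f(e)$ be the countable set of all partners obtained for all $m$ and all sequences of distinct agents in $e\cap M$.

Let $S$ be countable and $f$-closed. For each $m$, run the procedure along an enumeration of $S\cap M$. It yields an assignment $\pi^m$ in $S$ and a final or limit vector $v\le2^{-m}$. The vector $p^m=(u(v),v)$ is feasible, and

$$c_{i_n}(\pi^m,p^m)\le\varepsilon_n+\sum_{l\ge n}\varepsilon_l=3\varepsilon_n .$$

Hence $\gamma_M(p^m,S)\le3\cdot2^{-m}$.

For every $m_0$ we have $\sup_{m>m_0}p^m_i=r_i$ and $\inf_{m>m_0}p^m_j=0$. Lemma 3.2, with the two sides interchanged, gives $\gamma_M(\bar p,S)\le3\cdot2^{-m_0}$. Let $m_0\to\infty$. □

The next lemma says that the removal of a suitably closed coalition, of any size, leaves an unhindered coalition.

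**Lemma 4.4.** *Let $N$ be unhindered and let $\mu$ be a regular uncountable cardinal. There is a $\mu$-rule $f_\mu$ such that $N\setminus T$ is unhindered for every $f_\mu$-closed $T\in[N]^{<\mu}$.*

*Proof.* Suppose not. Then the family $\Sigma$ of all $T\in[N]^{<\mu}$ for which $N\setminus T$ is not unhindered is stationary. For each $T\in\Sigma$, choose a free wave $h^T$ on $N\setminus T$ with $h_i^T<r_i$ for some $i$. We will combine these waves to show that $N$ is not unhindered.

First, we fix prices for the agents of $W$ inside the sets $T$. For $j\in T\cap W$ put

$$\beta_j^T=\sup_{i\in M\setminus T}(a_{ij}-h_i^T)^+\le r_j .$$

For $j\in W$ and $t\ge0$, let $\Sigma_{j,t}=\{T\in\Sigma:j\in T,\ \beta_j^T>t\}$. Let $\beta_j$ be the infimum of the $t\ge0$ for which $\Sigma_{j,t}$ is nonstationary. By (S1), each $\Sigma_{j,\beta_j}$ is nonstationary, and by (S2) so is their union. Delete this union from $\Sigma$ and from all the $\Sigma_{j,t}$. Then

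$$\beta_j^T\le\beta_j\quad\text{whenever } T\in\Sigma,\ j\in T\cap W,\tag{3}$$

while $\Sigma$ and the families $\Sigma_{j,t}$ with $0\le t<\beta_j$ are still stationary.

Second, we choose increasing sets $T_\xi\in\Sigma$, $\xi<\mu$. Along with $T_\xi$ we choose a partition $\mathcal P_\xi$ for $h^\xi=h^{T_\xi}$ and an agent $i_\xi\in M\setminus T_\xi$. By (P3), we can also choose a countable union $C_\xi$ of parts of $\mathcal P_\xi$ in which $i_\xi$ can be left single with an arbitrarily small $W$-gap. For all $\zeta<\xi$, we require $T_\xi$ to contain $T_\zeta\cup C_\zeta$ and every part of $\mathcal P_\zeta$ that it meets. This requirement is closure under a $\mu$-rule, so it can be met within any stationary family.

A *task* is a pair $(j,n)$ with $j\in W\cap\bigcup_{\xi<\mu}T_\xi$, $n\ge1$ and $1/n<\beta_j$. Every task gets a stage of its own. To arrange this, split the nonzero ordinals below $\mu$ into sets $E_\zeta$, $\zeta<\mu$, of size $\mu$. The tasks of the agents who first appear in $T_\zeta$ are assigned to distinct stages in $E_\zeta$ above $\zeta$. At the stage $\xi$ of the task $(j,n)$, take $T_\xi\in\Sigma_{j,\beta_j-1/n}$ and choose $i_\xi$ with

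$$h^\xi_{i_\xi}+\beta_j-a_{i_\xi j}<1/n.\tag{4}$$

At every other stage, including $\xi=0$, take $T_\xi\in\Sigma$ and choose $i_\xi$ with $h^\xi_{i_\xi}<r_{i_\xi}$.

Third, put $T_\mu=N$ and split $N$ into the layers $L_\xi=T_\xi\setminus\bigcup_{\zeta<\xi}T_\zeta$, $\xi\le\mu$. For $\zeta<\xi$, the layer $L_\xi$ is a union of parts of $\mathcal P_\zeta$, so $h^\zeta$ is a wave on it. Define $p$ on $L_\xi$ as the join of $\bar p$ and the $h^\zeta$ with $\zeta<\xi$. By proposition 3.3, $p$ is a wave on each layer.

Since $C_\xi\subset L_{\xi+1}$, the agent $i_\xi$ has release cost zero for $h^\xi$ on $L_{\xi+1}$. By lemma 3.4, his release cost for $p$ on this layer is at most

$$\delta_\xi=h^\xi_{i_\xi}-p_{i_\xi}.$$

Using (P1) and (P3), choose partitions for $p$ on the layers such that this release cost can be computed in the single part $D_\xi$ that contains $i_\xi$. The $D_\xi$ are distinct, as they lie in different layers.

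Finally, call an agent $j\in\bigcup_{\xi<\mu}T_\xi$ *raised* if $\beta_j>p_j$. Let $p_j^*=\beta_j$ for the raised agents and $p^*=p$ elsewhere. Then $p^*$ is feasible on $N$. Indeed, $p_i^*$ is the infimum of $r_i$ and the numbers $h_i^\xi$ with $i\notin T_\xi$. The inequality $h_i^\xi+p_j^*\ge a_{ij}$ follows from the feasibility of $h^\xi$ if $j\notin T_\xi$, and from (3) if $j\in T_\xi$.

For each task $(j,n)$, with stage $\xi$, link the part containing $j$ to $D_\xi$. Every part has countably many links. So the union $S$ of the parts in a connected component is countable. Fix such an $S$ and $\varepsilon>0$. For every raised $j\in S$ select one task $(j,n_j)$, with stage $\xi(j)$, such that $\sum_j1/n_j\le\varepsilon$. Choose assignments in the parts of $S$ that leave all the agents $i_{\xi(j)}$ single and have a total $W$-gap, at $p$, of at most $\varepsilon+\sum_j\delta_{\xi(j)}$. Now separate every raised $j$ from its partner, if it has one, and pair it with $i_{\xi(j)}$. By (4), the $W$-gap of the resulting assignment at $p^*$ is at most

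$$\varepsilon+\sum_{j\in S\text{ raised}}\big(\delta_{\xi(j)}+p_{i_{\xi(j)}}+\beta_j-a_{i_{\xi(j)}j}\big)\le\varepsilon+\sum_j\frac1{n_j}\le2\varepsilon .$$

Thus $p^*$ is a wave on $N$.

Stage $0$ has no task. So, in the component containing $D_0$, we can also leave $i_0$ single, which adds at most $\delta_0$ to this bound. Therefore

$$p^*_{i_0}+\rho_{i_0}(p^*)\le h^0_{i_0}<r_{i_0},$$

which contradicts the assumption that $N$ is unhindered. □

**Proposition 4.5.** *If $N$ is unhindered, then $\bar p$ is $M$-tight on $N$.*

*Proof.* We prove the following statement by induction on the infinite cardinal $\lambda$, for all problems with an unhindered player set: every $X\subset N$ with $|X|\le\lambda$ is contained in a coalition $T$ with $|T|\le\lambda$ such that $\bar p$ is $M$-tight on $T$ and $N\setminus T$ is unhindered. The proposition is the case $X=N$.

For $\lambda=\aleph_0$, close $X$ under the rule of lemma 4.3 and the rule $f_{\aleph_1}$ of lemma 4.4.

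Let $\lambda$ be uncountable, with cofinality $\kappa$. Enlarging $f_{\lambda^+}(\emptyset)$, we may assume that it contains $X$. We build an increasing chain $(T_\xi)_{\xi\le\kappa}$, with $T_0=\emptyset$ and unions at limits, such that each $N\setminus T_\xi$ is unhindered and $\bar p$ is $M$-tight on each $T_{\xi+1}\setminus T_\xi$.

At a successor step we apply the induction hypothesis to the subproblem on $N\setminus T_\zeta$, which has the same row bounds. In this way $T_{\zeta+1}$ can be made to contain any prescribed set $Y_\zeta$ of size less than $\lambda$, with $|T_{\zeta+1}|\le|T_\zeta|+|Y_\zeta|+\aleph_0$. It remains to choose the $Y_\zeta$ so that lemma 4.4 applies at the limits.

If $\lambda$ is regular, list each set $f_{\lambda^+}(e)$ in order type at most $\lambda$. Let $Y_\zeta$ consist of the elements of $f_\lambda(e)$ and the first $\zeta$ entries of $f_{\lambda^+}(e)$, for all finite $e\subset T_\zeta$. By regularity, $Y_\zeta$ and $T_\zeta$ have size less than $\lambda$ for $\zeta<\lambda$. Then $T_\xi$ is $f_\lambda$-closed at each limit $\xi<\lambda$, and $T_\lambda$ is $f_{\lambda^+}$-closed.

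If $\lambda$ is singular, we use bookkeeping of the kind familiar from Shelah's singular compactness theorem [18]. Take a continuous, strictly increasing sequence of cardinals $(\lambda_\xi)_{\xi\le\kappa}$ with $\lambda_0\ge\kappa$ and $\lambda_\kappa=\lambda$. List each set $f_{\lambda_\xi^+}(e)$ in order type at most $\lambda_\xi$. Let $Y_\zeta$ consist of the entries with index below $\lambda_\zeta$ in these lists, for all $\xi\le\kappa$ and all finite $e\subset T_\zeta$. Inductively, $T_\zeta$ and $Y_\zeta$ have size at most $\lambda_\zeta$. By continuity, $T_\xi$ is $f_{\lambda_\xi^+}$-closed at each limit $\xi\le\kappa$.

In both cases $N\setminus T_\xi$ is unhindered at every limit. The set $T=T_\kappa$ has size at most $\lambda$ and contains $X$, and $\bar p$ is $M$-tight on it by (P1). □

We are now ready for the main result.

**Theorem 4.6.** *Let $(M,W,A)$ be an assignment problem with $M$ and $W$ of arbitrary cardinality, in which each row and each column of the real matrix $A$ is bounded above.*

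(i) *There are a vector $q$, feasible on $N$, and a partition of $N$ into countable coalitions such that for every part $S$*

$$\inf_{\pi\text{ in }S}\Big(\sum_{ij\in\pi}(q_i+q_j-a_{ij})+\sum_{k\in S\text{ single}}q_k\Big)=0.$$

*If $N$ is countable, this holds with $S=N$.*

(ii) *Among the tight vectors on $N$, there is one that is best for all agents of $W$ and worst for all agents of $M$, and there is one with the opposite property.*

*Proof.* Let $q=(u,v)$ be the greatest wave on $N$. By lemma 3.6(i), every wave $(u',v')$ on $N$ for $A-v$ satisfies $u'\ge u$. By feasibility, the row bounds of $A-v$ are at most $u$. Hence $N$ is unhindered for $A-v$, and the trivial wave of that problem is $(u,0)$. By proposition 4.5, $(u,0)$ is $M$-tight for $A-v$. This means exactly that $q$ is $M$-tight for $A$.

By (P1) and (P2), $N$ splits into countable sets $S$ with $\gamma_W(q,S)=\gamma_M(q,S)=0$. Let $\pi$ and $\tau$ be assignments in such a set. We merge them by the argument of Cantor–Bernstein and Mendelsohn–Dulmage [15]. In the multigraph formed by $\pi$ and $\tau$, let $\sigma=\pi$ on each component that contains an agent of $W$ who is single in $\tau$, and let $\sigma=\tau$ on the other components. A component of the first kind is a path starting at that agent, and all its agents of $M$ are matched by $\pi$. Therefore an agent of $M$ who is single in $\sigma$ is single in $\tau$, and an agent of $W$ who is single in $\sigma$ is single in $\pi$. Thus

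$$g(\sigma,q)\le g_W(\pi,q)+g_M(\tau,q),$$

and so $\gamma(q,S)=0$. Together with the remark after definition 2.2, this proves (i).

Every tight vector $p$ is a wave, so $p\preceq q$. Interchanging $M$ and $W$ gives the other half of (ii). □

## 5 The core and optimal assignments

We first show that theorem 4.6 contains theorem 2.1 and the finite-value core theorem of [13].

**Proposition 5.1.** *Every tight vector on $N$ belongs to the core. If $w(N)<\infty$, then the tight vectors, the optimal solutions of $D$ and the core elements form the same nonempty set.*

*Proof.* Let $p$ be tight and let $\pi$ be an assignment in one of the parts $S$. Summing over finitely many pairs and singles of $\pi$ and taking the supremum gives $p(S)\le w(S)+g(\pi,p)$. So $p(S)=w(S)$. Hence $p(N)=\sum_Sw(S)\le w(N)\le p(N)$.

If $w(N)<\infty$, then $A$ is bounded above, so a tight vector exists. Thus $D$ has value $w(N)$, and its optimal solutions are the core elements. Given a core element $p$, take a countable $S$ that contains its support and satisfies $w(S)=w(N)$. Then $\gamma(p,S)=0$, and the other agents can be taken as singleton parts. So $p$ is tight. □

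In a countable market, a tight vector can be paid out up to an arbitrarily small total amount, even if the total value is infinite.

**Proposition 5.2.** *Let $N$ be countable, let $p$ be tight on $N$ and let $\varepsilon>0$. There are an assignment $\pi$ and payoffs $0\le y\le p$, with $y_i+y_j=a_{ij}$ for $ij\in\pi$ and $y_k=0$ for single agents, such that $\sum_k(p_k-y_k)<\varepsilon$. Moreover, every finite or infinite assignment $\tau$ satisfies*

$$\sum_{ij\in\tau}(a_{ij}-y_i-y_j)^+<\varepsilon .$$

*Proof.* Take $\pi$ with $g(\pi,p)<\varepsilon$ and dissolve its pairs of negative value, which does not increase the gap. By feasibility, the value of each remaining pair can be divided so that $0\le y\le p$. Then $\sum_k(p_k-y_k)=g(\pi,p)$. Finally, $(a_{ij}-y_i-y_j)^+\le(p_i-y_i)+(p_j-y_j)$ for all $i$ and $j$. □

For integer values the errors disappear. The proof uses the standard device of rounding at a common threshold.

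**Theorem 5.3.** *If $A$ is a locally bounded integer matrix, then the greatest wave $q$ on $N$ is an integer vector, and there is an assignment $\pi$ in $N$ with $g(\pi,q)=0$.*

*Proof.* For $0\le t<1$, put $q_i^t=\lfloor q_i+t\rfloor$ and $q_j^t=\lceil q_j-t\rceil$. These are nonnegative integers with $q_i^t+q_j^t>a_{ij}-1$, so $q^t$ is feasible. Also, $\int_0^1q^t\,dt=q$.

Let $S$ be a part of a partition for $q$, and take assignments $\pi^n$ in $S$ with $\sum_ng_W(\pi^n,q)<\infty$. By Tonelli's theorem, $\sum_ng_W(\pi^n,q^t)<\infty$ for almost all $t$, and for these $t$ we have $\gamma_W(q^t,S)=0$. Choose a sequence of such $t$ that decreases to $0$. The join of the corresponding vectors is $q^0$, so $\gamma_W(q^0,S)=0$ by lemma 3.2.

Thus $q^0$ is a wave with $q\preceq q^0$, and hence $q=q^0$. All finite gaps are now integers, so the infimum in theorem 4.6(i) is attained in every part. □

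This is an infinite form of Egerváry's theorem [7]. If $A$ is the adjacency matrix between the two sides of a bipartite graph, then the agents with $q_k>0$ cover all edges and consist of exactly one agent from each pair of value $1$ in $\pi$. That is Aharoni's theorem [1].

The last example shows that three natural strengthenings of theorem 4.6 are false.

**Example 5.4.** Let $M=\{i\}$, $W=\{1,2,\dots\}$ and $a_{ij}=1-1/j$. Every feasible vector has sum at least $1$, and every assignment has value less than $1$. So every gap is positive. Hence the infimum in theorem 4.6 need not be attained, and the parts cannot be required to be finite.

Next, take uncountably many copies of this problem, with value $0$ between different copies. Dissolving the pairs between different copies does not change the gap, and each copy then contributes a positive amount. So every gap on $N$ is infinite, and the partition cannot be omitted.

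Finally, take one copy with $a_{ij}=j$. A feasible vector has $p_j\ge j-p_i$, and at most one agent of $W$ is matched. So every gap is infinite, and there is no tight vector. Local boundedness therefore cannot be dropped, even for a single row.

## 6 Concluding remarks

When the duality gap is measured through complementary slackness on countable coalitions, the duality theorem of [14] holds for every assignment problem whose rows and columns are bounded above. Neither a finite side, nor countability, nor a uniform bound, nor a finite total value is needed.

In [14] the extension to infinite transportation problems is also proposed. For an indivisible good with finite positive integer supplies and demands and locally bounded profits, this follows from theorem 4.6. Replace each agent by one copy per unit. The greatest wave is unique, so it is constant on the copies of an agent, and by (P1) and (P2) we can keep these copies in one part. We obtain feasible unit prices and countable coalitions, in each of which integer transportation plans satisfy complementary slackness up to an arbitrarily small total error. Divisible goods with arbitrary real supplies and demands are not treated here.
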